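\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\textbf{Quantum recoverability from the second-derivative test}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's recoverability theorem concerns the loss of quantum relative entropy
under a finite-dimensional channel. Whenever the initial relative entropy is
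finite, it bounds the loss from below by the negative logarithm of the best
fidelity that rotated Petz recovery maps can reach. For positive definite
inputs and a channel consisting of a unitary and a partial trace, it also
bounds the loss from above by a max-relative entropy of recovery. We give a
short proof of both bounds under their original hypotheses. The proof takes a
scalar trace function, recently studied by Yang, and normalizes it so that the
origin is a critical point. Both bounds then follow from the
second-derivative test of calculus and the trace-norm H\"older inequality. No
interpolation theorem, R\'enyi entropy, integral representation, or earlier
entropy inequality is used, and singular states need no approximation.
\end{abstract}

\section{Introduction}

A quantum channel cannot increase the relative entropy of two states
\cite{Lin75,Uhl77}. This fact and its close relative, the strong subadditivity
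of entropy \cite{LR73}, underlie many of the converse theorems of quantum
information theory. Petz determined the case of equality: no relative entropy
is lost exactly when a second channel restores both states
\cite{Pet86,Pet88}.

Stable versions of Petz's theorem came much later. Fawzi and Renner
\cite{FR15} proved that a small conditional mutual information permits
recovery with high fidelity, and their method was extended to general channels
in \cite{BLW15}. Wilde \cite{Wil15} then showed that it is enough to search
an explicit one-parameter family, the \textit{rotated Petz maps}, and he
complemented this lower bound on the loss of relative entropy with an upper
bound. His proof applies a three-line theorem for Schatten norms, once for each
bound, to estimate a R\'enyi version of the loss. A separate calculation,
which fills an appendix, identifies the limit of the R\'enyi quantity.

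Several other approaches are now known. Junge et al.~\cite{JRSWW18} keep the
R\'enyi quantity and use Hirschman's refinement of the three-line theorem,
obtaining an explicit average over the rotation parameter. Asymptotic pinching
\cite{STH16} and multivariate trace inequalities \cite{SBT17} give bounds for
mixtures of rotated Petz maps. The extensions to von Neumann algebras
\cite{FHSW20,FH20,JL20} interpolate noncommutative $L_p$ norms.

The most direct earlier argument that we know, and the closest to ours, is due
to Yang \cite{Yan26}. It works with one scalar analytic function, an overlap
of the analytic vector of \cite{FHSW20,FH20}, whose derivative at the origin is
minus the loss of relative entropy. Yang represents the real part of this
function by the Poisson formula for a strip and differentiates the formula at
a boundary point, where the kernel becomes singular and a dominated convergence
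argument is needed. The outcome is an exact identity for faithful states, from
which Wilde's lower bound for such states can be extracted.

The contribution of this paper is a proof of Wilde's entire theorem that needs
neither interpolation nor a representation formula. We use the same scalar
function as Yang, up to conjugation, and multiply it by the exponential that
cancels its derivative at the origin. The origin lies on the boundary of the
relevant strip, but it is now a critical point, so the second-derivative test
applies there just as it does in the interior. This forces the function to have
supremum at least one, in modulus, on every vertical line. On the line
$\operatorname{Re}z=1/2$ that statement gives the lower bound, and on the line
$\operatorname{Re}z=-1/2$ it gives the upper bound.

Section~\ref{sec:background} fixes notation and proves the one calculus lemma
that we need. Section~\ref{sec:main} states and proves the theorem. These two
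sections contain the whole argument. Section~\ref{sec:consequences} derives two
further known results by the same method, and Section~\ref{sec:discussion}
discusses its scope.

\section{Background}
\label{sec:background}

All Hilbert spaces are finite-dimensional, and logarithms are natural. Functions
of a positive semi-definite operator $A$ are taken on its support. Thus, if
$A=\sum_{\lambda>0}\lambda P_\lambda$ is its spectral decomposition, then
\begin{equation}
A^z\equiv\sum_{\lambda>0}e^{z\log\lambda}P_\lambda\qquad(z\in\mathbb{C}).
\label{eq:powers}
\end{equation}
At $z=0$ this function equals the support projection $\Pi_A$ and has derivative
$\log A$. For real $t$, the operator $A^{it}$ is a contraction. The only matrix
inequality required is
\begin{equation}
|\Tr\{XY\}|\leq\|X\|_1\|Y\|_\infty,
\label{eq:holder}
\end{equation}
where $\|X\|_1\equiv\Tr\sqrt{X^\dag X}$ and $\|Y\|_\infty$ is the operator norm.

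The relative entropy, the fidelity, and the max-relative entropy are
\begin{align}
D(\rho\|\omega)&\equiv\Tr\{\rho[\log\rho-\log\omega]\}
&&\text{for }\supp(\rho)\subseteq\supp(\omega),\\
F(\rho,\omega)&\equiv\Big[\Tr\sqrt{\rho^{1/2}\omega\rho^{1/2}}\Big]^2
&&\text{for }\omega\geq0,\\
D_{\max}(\rho\|\omega)&\equiv\log\big\|\rho^{1/2}\omega^{-1}\rho^{1/2}\big\|_\infty
&&\text{for }\omega>0.
\end{align}
A quantum channel $\cN$ from $S$ to $B$ and its adjoint can be written as
\begin{equation}
\cN(X)=\Tr_E\{UXU^\dag\},\qquad\cN^\dag(Y)=U^\dag(Y\otimes I_E)U,
\label{eq:dilation}
\end{equation}
with an isometry $U:\cH_S\rightarrow\cH_B\otimes\cH_E$. For every $A\geq0$,
\begin{equation}
U\supp(A)\subseteq\supp(\cN(A)\otimes I_E),
\label{eq:support}
\end{equation}
because $\Tr\{([I-\Pi_{\cN(A)}]\otimes I_E)UAU^\dag\}
=\Tr\{[I-\Pi_{\cN(A)}]\cN(A)\}=0$.

The next lemma contains all of the analysis in the proof. It could be deduced
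from the scalar three-line theorem, but a direct argument takes only a few
lines. The device of adding a small quadratic is borrowed from the textbook
proof of the maximum principle for harmonic functions (see, e.g., \cite{PW67}).

\begin{lemma}
\label{lem:calculus}
Let $g(z)=\sum_kc_ke^{\lambda_kz}$ be a finite sum with $c_k\in\mathbb{C}$ and
$\lambda_k\in\mathbb{R}$. Suppose that
\begin{equation}
g(0)=1,\qquad g'(0)=0,\qquad|g(it)|\leq1\quad\text{for all }t\in\mathbb{R}.
\end{equation}
Then $\sup_{t\in\mathbb{R}}|g(a+it)|\geq1$ for every real $a$.
\end{lemma}

\begin{proof}
We may assume $a\neq0$. Fix $\varepsilon>0$. For $x$ in the closed interval
between $0$ and $a$, and for $t\in\mathbb{R}$, put
\begin{equation}
v(x,t)\equiv\operatorname{Re}g(x+it)+\varepsilon(2x^2-t^2).
\end{equation}
Two derivatives in $x$ multiply $e^{\lambda(x+it)}$ by $\lambda^2$, and two
derivatives in $t$ multiply it by $-\lambda^2$. Hence
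\begin{equation}
v_{xx}+v_{tt}=2\varepsilon>0.
\label{eq:laplace}
\end{equation}
Since $g$ is bounded on this strip, $v$ attains its maximum at some point
$(x_0,t_0)$, and $v(x_0,t_0)\geq v(0,0)=1$.

Suppose that $x_0\neq a$. Then $v_x(x_0,t_0)=0$. Indeed, either $x_0$ is an
interior point of the interval, or $x_0=0$. In the latter case
$v(0,t)\leq1-\varepsilon t^2$ forces $t_0=0$, and
$v_x(0,0)=\operatorname{Re}g'(0)=0$. At a maximum where the first derivative
vanishes, the second derivative cannot be positive, even if the point is an
endpoint. So $v_{xx}\leq0$ and $v_{tt}\leq0$ at $(x_0,t_0)$, contrary to
\eqref{eq:laplace}.

Therefore $x_0=a$, which gives $|g(a+it_0)|\geq1-2\varepsilon a^2$. As
$\varepsilon>0$ was arbitrary, the lemma follows.
\end{proof}

\section{Lower and upper bounds on the loss of relative entropy}
\label{sec:main}

The two bounds have different hypotheses. The following are those of
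\cite[Definitions~2 and~3]{Wil15}, except that we write $S$ for the whole input
system in both cases.

\begin{definition}
\label{def:general}
A triple $(\rho,\sigma,\cN)$ is \emph{admissible} if $\rho$ is a density
operator on $\cH_S$, $\sigma$ is a positive semi-definite operator on $\cH_S$
whose support contains that of $\rho$, and $\cN$ is a quantum channel from $S$
to $B$.
\end{definition}

\begin{definition}
\label{def:unitary}
An admissible triple is \emph{of unitary type} if $\rho$, $\sigma$,
$\cN(\rho)$, and $\cN(\sigma)$ are positive definite and the isometry $U$ in
\eqref{eq:dilation} can be chosen unitary. For such a triple we always make
that choice.
\end{definition}

For an admissible triple, $\rho\leq c\sigma$ for some $c>0$, and so
$\cN(\rho)\leq c\,\cN(\sigma)$. The loss of relative entropy
\begin{equation}
\Delta\equiv D(\rho\|\sigma)-D(\cN(\rho)\|\cN(\sigma))
\end{equation}
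is thus a well-defined real number. For $t\in\mathbb{R}$, the rotated Petz map
is
\begin{equation}
\cR^t_{\sigma,\cN}(Y)\equiv\sigma^{1/2+it}\,
\cN^\dag\!\left(\cN(\sigma)^{-1/2-it}\,Y\,\cN(\sigma)^{-1/2+it}\right)
\sigma^{1/2-it}.
\label{eq:rotated}
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{Wil15}}]
\label{thm:main}
Let $(\rho,\sigma,\cN)$ be admissible, and let
$\omega_t\equiv\cR^t_{\sigma,\cN}(\cN(\rho))$. Then
\begin{equation}
-\log\Big[\sup_{t\in\mathbb{R}}F(\rho,\omega_t)\Big]\leq\Delta.
\label{eq:lower}
\end{equation}
If the triple is of unitary type, then also
\begin{equation}
\Delta\leq\sup_{t\in\mathbb{R}}D_{\max}(\rho\|\omega_t).
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Write $\hat\rho\equiv\cN(\rho)\otimes I_E$ and
$\hat\sigma\equiv\cN(\sigma)\otimes I_E$, and set
\begin{equation}
K(z)\equiv\hat\rho^{\,z}\hat\sigma^{-z}U\sigma^z,\qquad
g(z)\equiv e^{z\Delta}\Tr\{K(z)\rho^{1-z}U^\dag\}.
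\label{eq:g}
\end{equation}
We first check that Lemma~\ref{lem:calculus} applies. By \eqref{eq:powers},
$g$ is a finite sum of exponentials with real exponents. Since imaginary powers
are contractions, \eqref{eq:holder} gives $|g(it)|\leq\|\rho\|_1=1$. By
\eqref{eq:support} and $\supp(\rho)\subseteq\supp(\sigma)$,
\begin{equation}
\Pi_\sigma\Pi_\rho=\Pi_\rho,\qquad
\Pi_{\hat\rho}U\Pi_\rho=\Pi_{\hat\sigma}U\Pi_\rho=U\Pi_\rho.
\label{eq:absorb}
\end{equation}
Inside the trace, $K(z)$ stands between $\Pi_\rho U^\dag$ and $\Pi_\rho$. Hence
\eqref{eq:absorb} and its adjoint remove the support projections that the
undifferentiated factors of $K$ leave at $z=0$. We get $g(0)=\Tr\{\rho\}=1$
and, by the product rule,
\begin{equation}
g'(0)=\Delta+\Tr\{U\rho U^\dag[\log\hat\rho-\log\hat\sigma]\}
+\Tr\{\rho[\log\sigma-\log\rho]\}=0.
\end{equation}
The lemma now yields, for each choice of sign,
\begin{equation}
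\sup_{t\in\mathbb{R}}|g(\pm\tfrac12-it)|\geq1.
\label{eq:two-lines}
\end{equation}

For $z=\frac12-it$, we have
\begin{equation}
K(z)^\dag K(z)=\sigma^{1/2+it}U^\dag\hat\sigma^{-1/2-it}\,\hat\rho\,
\hat\sigma^{-1/2+it}U\sigma^{1/2-it}=\omega_t.
\label{eq:right}
\end{equation}
Since $\|\rho^{it}U^\dag\|_\infty\leq1$, it follows from \eqref{eq:holder} that
\begin{equation}
|g(z)|^2=e^{\Delta}\big|\Tr\{K(z)\rho^{1/2}\cdot\rho^{it}U^\dag\}\big|^2
\leq e^{\Delta}\big\|K(z)\rho^{1/2}\big\|_1^2=e^{\Delta}F(\rho,\omega_t).
\label{eq:fidelity-line}
\end{equation}
Together with \eqref{eq:two-lines}, this proves \eqref{eq:lower}.

For a triple of unitary type and $z=-\frac12-it$, inverting the product in
\eqref{eq:right} factor by factor shows that
\begin{equation}
K(z)^\dag K(z)=\sigma^{-1/2+it}U^\dag\hat\sigma^{1/2-it}\,\hat\rho^{-1}\,
\hat\sigma^{1/2+it}U\sigma^{-1/2-it}=\omega_t^{-1}.
\label{eq:left}
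\end{equation}
Since $\|\rho^{1+it}U^\dag\|_1=1$, it follows from \eqref{eq:holder} that
\begin{equation}
|g(z)|^2=e^{-\Delta}\big|\Tr\{K(z)\rho^{1/2}\cdot\rho^{1+it}U^\dag\}\big|^2
\leq e^{-\Delta}\big\|K(z)\rho^{1/2}\big\|_\infty^2
=e^{D_{\max}(\rho\|\omega_t)-\Delta}.
\label{eq:max-line}
\end{equation}
Together with \eqref{eq:two-lines}, this proves \eqref{eq:upper}.
\end{proof}

\begin{remark}
The operator $K(z)\rho^{1/2}$ is, after a rescaling of $z$, the one whose
Schatten norms are interpolated in \cite{Wil15}. The function
$\overline{g(\bar z)}$ is the function of \cite[Eq.~(III.3)]{Yan26} with test
operator $e^{\Delta}I$, and for faithful states its derivative at the origin is
computed in \cite[Eq.~(III.4)]{Yan26}.
\end{remark}

\begin{remark}
\label{rem:trace}
Monotonicity of relative entropy was not assumed, and it comes out as a
by-product. From \eqref{eq:rotated},
$\Tr\{\cR^t_{\sigma,\cN}(Y)\}=\Tr\{\Pi_{\cN(\sigma)}Y\}$. So $\omega_t$ is a
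density operator, $F(\rho,\omega_t)\leq1$, and \eqref{eq:lower} gives
$\Delta\geq0$. Also, \eqref{eq:support} with $A=\sigma$ shows that
$\cR^t_{\sigma,\cN}(\cN(\sigma))=\sigma$ for every $t$.
\end{remark}

\begin{remark}
In \eqref{eq:max-line} one may instead split the product as
$K(z)\rho\cdot\rho^{1/2+it}U^\dag$ and use the Cauchy--Schwarz inequality. For
triples of unitary type, this sharpens \eqref{eq:upper} to
\begin{equation}
\Delta\leq\sup_{t\in\mathbb{R}}\log\Tr\{\rho^2\omega_t^{-1}\}.
\end{equation}
For the conditional mutual information, a still stronger upper bound is proved
in \cite{RAW26}.
\end{remark}

\section{Further consequences of Lemma~\ref{lem:calculus}}
\label{sec:consequences}

The proof of Theorem~\ref{thm:main} is complete. We add two known results that
follow from the same argument with little extra work.

\subsection{A recovery map that does not depend on the state}

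The good values of $t$ in \eqref{eq:lower} may vary with $\rho$, and
\cite{Wil15} asked for one map that serves all states. For the conditional
mutual information, the existence of such a map was shown in \cite{SFR16} by
convexity and compactness arguments. For general channels, an explicit one was
found in \cite{JRSWW18}. Existence also follows from our proof, because the
hypotheses of Lemma~\ref{lem:calculus} are preserved by convex combinations.

\begin{corollary}
Let $\sigma$ be a nonzero positive semi-definite operator and $\cN$ a channel.
The closed convex hull $\mathcal{C}$ of
$\{\cR^t_{\sigma,\cN}:t\in\mathbb{R}\}$ contains a map $\cR$ such that
\begin{equation}
-\log F(\rho,\cR(\cN(\rho)))\leq D(\rho\|\sigma)-D(\cN(\rho)\|\cN(\sigma))
\end{equation}
for all density operators $\rho$ with $\supp(\rho)\subseteq\supp(\sigma)$.
\end{corollary}

\begin{proof}
The maps in $\mathcal{C}$ are completely positive and, by
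Remark~\ref{rem:trace}, trace non-increasing, so $\mathcal{C}$ is compact.
Write $\Delta_\rho$ and $g_\rho$ to show the dependence on $\rho$. The function
\begin{equation}
\phi_\rho(\cR)\equiv e^{\Delta_\rho/2}\sqrt{F(\rho,\cR(\cN(\rho)))}
\end{equation}
is continuous and concave on $\mathcal{C}$, since $\sqrt F$ is continuous and
concave in each positive semi-definite argument \cite[Section~3.2]{Wat18}. Take
states $\rho_1,\ldots,\rho_n$ supported in $\supp(\sigma)$ and a probability
vector $q$. Lemma~\ref{lem:calculus} applies to $\sum_jq_jg_{\rho_j}$, and so
\eqref{eq:fidelity-line} gives
\begin{equation}
\min_q\max_{\cR\in\mathcal{C}}\sum_jq_j\phi_{\rho_j}(\cR)\geq1.
\end{equation}
By the minimax theorem for continuous convex--concave functions on compact
convex sets \cite{Sio58}, the minimum and maximum can be exchanged. Thus any
finitely many of the closed sets $\{\cR\in\mathcal{C}:\phi_\rho(\cR)\geq1\}$
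have a common point. By compactness, all of them do.
\end{proof}

\subsection{Sequential recovery of several systems}

A second theorem of \cite{Wil15} treats the conditional multipartite
information
\begin{equation}
I(A_1:\cdots:A_l|C)_\rho\equiv\Tr\Big\{\rho\Big[\log\rho+(l-1)\log\rho_C
-\sum_{j=1}^l\log\rho_{A_jC}\Big]\Big\}
\end{equation}
of a density operator $\rho=\rho_{A_1\cdots A_lC}$, where $l\geq2$ and identity
factors are suppressed. It is obtained there by running the interpolation
argument again. Here it suffices to change $K$. Let
\begin{equation}
\cR_j^t(Y)\equiv\rho_{A_jC}^{1/2+it}\rho_C^{-1/2-it}\,Y\,
\rho_C^{-1/2+it}\rho_{A_jC}^{1/2-it},\qquad
\tau_t\equiv(\cR_l^t\circ\cdots\circ\cR_2^t)(\rho_{A_1C}).
\end{equation}

\begin{corollary}
Every density operator $\rho_{A_1\cdots A_lC}$ satisfies
\begin{equation}
-\log\Big[\sup_{t\in\mathbb{R}}F(\rho,\tau_t)\Big]\leq I(A_1:\cdots:A_l|C)_\rho.
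\end{equation}
If $\rho$ is positive definite, then also
$I(A_1:\cdots:A_l|C)_\rho\leq\sup_{t\in\mathbb{R}}D_{\max}(\rho\|\tau_t)$.
\end{corollary}

\begin{proof}
Define $g$ as in \eqref{eq:g}, with $U$ the identity,
$\Delta=I(A_1:\cdots:A_l|C)_\rho$, and
\begin{equation}
K(z)=\rho_{A_1C}^z\,\rho_C^{-z}\rho_{A_2C}^z\cdots\rho_C^{-z}\rho_{A_lC}^z.
\end{equation}
By \eqref{eq:support}, the support projection of each marginal acts as the
identity on $\supp(\rho)$. So $g(0)=1$ and $g'(0)=0$, and $|g(it)|\leq1$ as
before. Multiplying out, $K(z)^\dag K(z)$ equals $\tau_t$ at $z=\frac12-it$.
For positive definite $\rho$, it equals $\tau_t^{-1}$ at $z=-\frac12-it$. Thus
\eqref{eq:two-lines}, \eqref{eq:fidelity-line}, and, in the positive definite
case, \eqref{eq:max-line} hold with $\tau_t$ in place of $\omega_t$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The two halves of the recoverability theorem come from one property of one
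exponential sum, read on two different lines. Quantum mechanics enters only
through a product rule and three uses of \eqref{eq:holder}. In comparison with
\cite{Wil15,JRSWW18}, there are no intermediate Schatten norms, and hence no
operator interpolation theorem and no R\'enyi limit. In comparison with
\cite{Yan26}, the Poisson formula and its differentiation at the boundary are
replaced by the second-derivative test, and the same calculation covers
singular states and the upper bound.

Those methods do give information that ours does not. We have not derived the
intermediate R\'enyi inequalities of \cite{Wil15}, the explicit averaging
density of \cite{JRSWW18}, or the exact remainder of \cite{Yan26}. None of
these is part of Theorem~\ref{thm:main}. Like that theorem, our argument is
confined to finite dimensions, which guarantee that $g$ is bounded on vertical
strips and twice differentiable at the origin. It would be interesting to know
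whether a version of Lemma~\ref{lem:calculus} with weaker regularity
assumptions can also shorten the proofs for von Neumann algebras
\cite{FHSW20,FH20,JL20}.

\end{document}
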